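\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cl}{\mathrm{cl}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries\sffamily How the maximal robust positively invariant set\\[2mm] approaches the critical disturbance scaling}
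\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
The maximal robust positively invariant (RPI) set of a stable linear discrete-time system becomes empty once the disturbance set is scaled beyond a critical factor $\alpha^\ast$. We ask how fast the set approaches its last nonempty value and whether it shrinks all the way to the minimal RPI set. Throughout, the state constraints are polytopic and the system is controllable from the disturbance. For polytopic or centered full-dimensional ellipsoidal disturbance sets and almost every system matrix, we prove that the Hausdorff distance to the critical set is $O(\alpha^\ast-\alpha)$, has the exact order $(\alpha^\ast-\alpha)^\gamma$ with an explicit $\gamma\in(0,1)$, or decays only logarithmically. A spectral criterion separates the three cases. For polytopic disturbance sets and invertible system matrices, we characterize the systems for which suitable state constraints make the maximal RPI set equal to the closure of the minimal one. For zonotopic disturbances, this set must be a product of polytopes and planar sets. An example based on the Fermat point of a triangle shows that general polytopes allow more.

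\section{Introduction}

Robust positively invariant (RPI) sets certify that a disturbed system respects its constraints at all times. They are a basic ingredient of robust model predictive control (see, e.g., \cite{Mayne2005}). We consider systems
\begin{equation}\label{eq:system}
x(k+1)=A\,x(k)+E\,d(k)
\end{equation}
with a strictly stable matrix $A$ and the constraints
\begin{equation}\label{eq:constraints}
x(k)\in\X\quad\text{and}\quad d(k)\in\alpha\,\D^\ast\quad\text{for every}\quad k\in\N,
\end{equation}
where $\alpha>0$ scales a nominal disturbance set. Schulze Darup, Schaich, and Cannon \cite{SSC} showed that the minimal and maximal RPI sets $\Pp_{\min}^\alpha$ and $\Pp_{\max}^\alpha$ are nonempty exactly up to a critical scaling factor (CSF) $\alpha^\ast$. Their continuity estimate for $\Pp_{\max}^\alpha$ degenerates at $\alpha^\ast$ (see \cite[Lem.~8]{SSC}), and they describe the collapse as coming ``without warning''. They also observe that $\Pp_{\max}^{\alpha^\ast}$ is the closure of $\Pp_{\min}^{\alpha^\ast}$ in two of their examples but not in a third. This suggests a closer look at the last moments before the collapse. How fast does $\Pp_{\max}^\alpha$ move as $\alpha\uparrow\alpha^\ast$, and does it arrive at the minimal set?

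We find that there often is a warning. For instance, suppose that the disturbance is scalar, that the minimal set first touches one facet of a polytope $\X$, and that the dominant eigenvalue $\rho$ of $A$ is positive. Suppose $A$ has another positive eigenvalue, and let $\mu$ be the largest of these. Under the nondegeneracy conditions stated below, the Hausdorff distance between $\Pp_{\max}^\alpha$ and $\Pp_{\max}^{\alpha^\ast}$ has the exact order
$$
(\alpha^\ast-\alpha)^{\,1-\ln\rho/\ln\mu}.
$$
The sensitivity of the maximal set is thus unbounded near the CSF. Negative and nonreal eigenvalues do not enter the exponent, even if their moduli exceed $\mu$.

Earlier quantitative results mostly rely on a margin. Finite determinedness of the maximal RPI set under an interior condition is due to Kolmanovsky and Gilbert \cite{KG}. Bounds on the number of iterations are given in \cite{Nguyen2011} and in the proof of \cite[Thm.~6]{SSC}, and exact stopping tests for difference inclusions in \cite{Wang2026}. Parametric RPI sets for scaled disturbances are studied in \cite{Schaich2015,SSC_CDC}. For controlled systems, \cite{Liu2022} gives conditions for the exponential convergence of backward reachable sets, and \cite{Trodden2025} bounds the critical scaling. The special role of subdominant positive eigenvalues has a qualitative precedent in the work of Farina and Benvenuti \cite{FB,BF}, who determine when the cone generated by one orbit of a matrix is polyhedral.

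To our knowledge, neither the rate of approach nor the coincidence of the two sets has been characterized. First, we determine the rate for almost every $A$, for polytopic and for ellipsoidal disturbance sets (see Thm.~\ref{thm:rate} and Cor.~\ref{cor:generic}). If the dominant eigenvalue is real, we also obtain the number of iterations needed to compute $\Pp_{\max}^\alpha$ up to an additive constant. Second, for every invertible $A$ and polytopic $\D^\ast$, we decide whether some choice of $\X$ makes the two sets coincide (see Thm.~\ref{thm:limit}). Both results assume that $\X$ is a polytope and that $(A,E)$ is controllable.

Section~\ref{sec:prelim} fixes notation and assumptions. Sections~\ref{sec:rate} and~\ref{sec:limit} treat the rate and the limit, respectively. Examples follow in Sect.~\ref{sec:examples} and conclusions in Sect.~\ref{sec:conclusion}.

\section{Definitions, Assumptions, and Preliminaries}\label{sec:prelim}

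\subsection{Notation}

Linear functionals are written as rows. The support function of a compact convex set $\K$ is $h_\K(v):=\max_{x\in\K}vx$. A C-set is a compact convex set with the origin in its interior. Norms, angles, and the Hausdorff distance $d_H$ are Euclidean, and $\oplus$ denotes Minkowski addition. We write $f\lesssim g$ if $f\le Cg$ for a constant $C>0$ that may depend on the system and the constraints, but not on $\alpha$, time indices, or states. We write $f\asymp g$ if $f\lesssim g\lesssim f$. An \emph{irrational rotation} is a real $2\times2$ matrix with eigenvalues $re^{\pm\mathrm{i}\theta}$, where $r>0$ and $\theta/\pi$ is irrational.

\subsection{RPI sets and their known properties}

\begin{assum}\label{as:basic}
The matrix $A\in\R^{n\times n}$ has spectral radius $\rho<1$, and $E\in\R^{n\times m}$ is such that $(A,E)$ is controllable. The sets $\D^\ast\subset\R^m$ and $\X=\{x\in\R^n\,|\,cx\le1\text{ for all }c\in\Cc\}$ are C-sets, where $\Cc$ is a finite set of nonzero rows.
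\end{assum}

A set $\Pp\subseteq\X$ is RPI if $A\Pp\oplus\alpha E\D^\ast\subseteq\Pp$. Let $\Rr_k^\alpha:=\bigoplus_{j=0}^{k-1}\alpha A^jE\D^\ast$ and $\Rr_\infty^\alpha:=\bigcup_k\Rr_k^\alpha$. The CSF $\alpha^\ast$ is the largest $\alpha$ with $\Rr_\infty^\alpha\subseteq\X$. For $\alpha\le\alpha^\ast$, the smallest nonempty RPI set is $\Pp_{\min}^\alpha=\Rr_\infty^\alpha$ and the largest is $\Pp_{\max}^\alpha=\Ss_\infty^\alpha$, where
$$
\Ss_k^\alpha:=\{x\,|\,\{A^jx\}\oplus\Rr_j^\alpha\subseteq\X\text{ for all }j\in\N\text{ with }j\le k\}.
$$
For $\alpha<\alpha^\ast$, there is a smallest $k^\ast(\alpha)\in\N$ with $\Ss_{k^\ast(\alpha)}^\alpha=\Pp_{\max}^\alpha$. These facts can be found in \cite{KG} and \cite[Lems.~4 and 5, Thm.~6]{SSC}.

We abbreviate $\W:=\alpha^\ast E\D^\ast$, $\Rr:=\cl(\Pp_{\min}^{\alpha^\ast})$, $\Pp^\ast:=\Pp_{\max}^{\alpha^\ast}$, and $h:=h_\Rr$. Then $\Rr\subseteq\Pp^\ast$ and
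\begin{equation}\label{eq:h}
h(v)=\sum_{i=0}^\infty h_\W(vA^i)=h_\W(v)+h(vA).
\end{equation}
By controllability, $\Rr$ is a C-set, so $h(v)\asymp\|v\|$. By definition of the CSF, $\max_{c\in\Cc}h(c)=1$. We call the rows $c\in\Cc$ with $h(c)=1$ \emph{critical}. We measure the distance to the CSF by
$$
\delta:=\alpha^\ast/\alpha-1
$$
and always assume $\delta\in[0,1]$, so that $\delta\asymp\alpha^\ast-\alpha$. By \eqref{eq:h}, the rescaled set $\T_k^\delta:=(1+\delta)\,\Ss_k^\alpha\subseteq2\X$ is described by
\begin{equation}\label{eq:T}
cA^jx-h(cA^j)\le1-h(c)+\delta\qquad\text{for all }c\in\Cc\text{ and }j\le k.
\end{equation}
Finally, let $\Omega$ be the set of limits of convergent subsequences of $cA^j/\|cA^j\|$, where $c$ ranges over the critical rows. (The rows $cA^j$ are nonzero wherever we use $\Omega$.) The following elementary lemma is proved in the appendix.

\begin{lem}\label{lem:basic}
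Let Assum.~\ref{as:basic} be satisfied.
\begin{enumerate}
\item[(i)] All constraints \eqref{eq:T} with noncritical $c$ hold on one fixed neighborhood of $\Rr$. Those with sufficiently large $j$ hold on $2\X$.
\item[(ii)] We have $vx\le h(v)$ for all $v\in\Omega$ and $x\in\Pp^\ast$.
\end{enumerate}
\end{lem}

\subsection{Nondegeneracy assumptions}

The next assumption is needed for the rate but not for Thm.~\ref{thm:limit}. It does not restrict the number of critical rows.

\begin{assum}\label{as:generic}
\begin{enumerate}
\item[(a)] We have $\rho>0$, the matrix $A^2$ has $n$ distinct eigenvalues, and $(A,c)$ is observable for every critical row $c$.
\item[(b)] The eigenvalues of modulus $\rho$ are either one real number $\lambda$ (real case) or one pair $\lambda=\rho e^{\mathrm{i}\theta}$ and $\bar\lambda$ with irrational $\theta/\pi$ (complex case). We denote by $\ell$ and $u$ left and right eigenvectors for $\lambda$ with $\ell u=1$.
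\item[(c)] The set $\W$ is either a polytope or an $n$-dimensional ellipsoid centered at the origin. In the real case, $\ell$ has a unique maximizer and a unique minimizer on $\W$.
\end{enumerate}
\end{assum}

The last condition is automatic for ellipsoids and for $m=1$. We denote by $\rho_2<\rho$ the largest modulus of the remaining eigenvalues, with $\rho_2:=0$ if there are none.

\section{The rate of approach}\label{sec:rate}

We study $\Delta(\alpha):=d_H(\Pp_{\max}^\alpha,\Pp^\ast)$. In the real case, its order is governed by the following number.

\begin{defn}\label{def:nu}
For $s\in\{+1,-1\}$, let $\V^s$ consist of the rows $v\in\{c,cA\}$, with $c$ critical, for which $vu$ has sign $s$. A real eigenvalue $\beta\ne\lambda$ of $A$ is \emph{coherent} if there are an eigenvector $z$ for $\beta$ and a sign $s$ with $\V^s\neq\emptyset$ such that $vz>0$ for all $v\in\V^s$. Let $\mu$ be the largest modulus of a coherent eigenvalue, with $\mu:=0$ if there is none. Set $\kappa:=0$ if $\W$ is a polytope and $\kappa:=\rho_2^2/\rho$ if $\W$ is an ellipsoid. Finally, set $\nu:=\max\{\mu,\kappa\}\in[0,\rho)$.
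\end{defn}

\begin{rem}\label{rem:coherent}
If there are exactly two critical rows and they point in opposite directions, the coherent eigenvalues are the real eigenvalues $\beta\ne\lambda$ with the same sign as $\lambda$. The same holds for a single critical row if $\lambda>0$. For a single critical row and $\lambda<0$, every real eigenvalue $\beta\neq\lambda$ is coherent.
\end{rem}

In the complex case, arithmetic properties of $\theta$ matter. Let $\Phi$ be the finite set consisting of $\pi/2$ and, if $\W$ is a polytope, of the numbers $\arg(cu\,\ell a)$, where $c$ is critical and $a$ is a difference of vertices of $\W$ with $\ell a\ne0$. For $\tau\ge1$, consider the condition
\begin{equation}\label{eq:dioph}
|\cos(j\theta+\varphi)|\ge j^{-\tau}\qquad\text{for all }\varphi\in\Phi\text{ and all sufficiently large }j\in\N.
\end{equation}
We set $\omega:=1$ if $\W$ is a polytope and $\omega:=2$ if $\W$ is an ellipsoid.

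\begin{thm}\label{thm:rate}
Let Assums.~\ref{as:basic} and~\ref{as:generic} be satisfied. Then the following statements hold as $\alpha\uparrow\alpha^\ast$.
\begin{enumerate}
\item[(i)] In the real case with $\nu>0$,
$$
\Delta(\alpha)\asymp\delta^{\gamma}\quad\text{with}\quad\gamma:=1-\frac{\ln\rho}{\ln\nu}\in(0,1),\qquad\text{and}\qquad k^\ast(\alpha)=\frac{\ln\delta}{\ln\nu}+O(1).
$$
\item[(ii)] In the real case with $\nu=0$, we have $\Delta(\alpha)\lesssim\delta$ and $k^\ast(\alpha)=O(1)$.
\item[(iii)] In the complex case, there is no $\gamma>0$ with $\Delta(\alpha)\lesssim\delta^\gamma$.
\item[(iv)] In the complex case, \eqref{eq:dioph} implies $|\ln\delta|^{-\omega\tau}\lesssim\Delta(\alpha)\lesssim|\ln\delta|^{-\omega/\tau}$, with constants depending on $\tau$.
\end{enumerate}
\end{thm}

The assumptions are generic in the following sense (see the appendix for the proof).

\begin{cor}\label{cor:generic}
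Fix a polytopic C-set $\X$, a C-set $\D^\ast$, and $E\ne0$ such that $E\D^\ast$ is a polytope or a centered $n$-dimensional ellipsoid. Then Assums.~\ref{as:basic} and~\ref{as:generic} hold for almost every strictly stable $A$. For almost every $A$ in the complex case, $\Delta(\alpha)=|\ln\delta|^{-\omega+o(1)}$.
\end{cor}

The proof of Thm.~\ref{thm:rate} rests on four lemmas. The first relates
$$
\widetilde\Delta(\delta):=d_H(\T_\infty^\delta,\Pp^\ast)=\Delta(\alpha)+O(\delta)\qquad\text{to}\qquad e_k:=d_H(\T_k^0,\Pp^\ast),
$$
which is the error of the $k$-th iterate at the CSF. The others estimate $e_k$. Assumptions~\ref{as:basic} and~\ref{as:generic} are in force for the rest of this section. They imply $\|A^j\|\lesssim\rho^j$ and, for critical $c$, $h(cA^j)\asymp\|cA^j\|\asymp\rho^j$.

\begin{lem}\label{lem:transfer}
\begin{enumerate}
\item[(i)] Let $k$ be sufficiently large, $x\in\T_k^0$, and $t\ge0$. If $cA^jx-h(cA^j)\le t\rho^j$ for all critical $c$ and all $j>k$, then the distance from $x$ to $\Pp^\ast$ is $\lesssim t$.
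\item[(ii)] For all $k\in\N$, we have $\min\{e_k,\delta\rho^{-k}\}\lesssim\widetilde\Delta(\delta)\lesssim e_k+\delta\rho^{-k}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\delta=0$, constraint \eqref{eq:T} bounds $cA^jx$ by $1-h(c)+h(cA^j)$, and this number is $\gtrsim\rho^j$ for every $c\in\Cc$. In (i), Lem.~\ref{lem:basic} therefore gives $x/(1+Ct)\in\Pp^\ast$ for a constant $C$. Likewise, $x\in\T_\infty^\delta$ implies $x/(1+C\delta\rho^{-k})\in\T_k^0$. Since all points lie in $2\X$, this proves (i) and the upper bound in (ii).

For the lower bound, let $x\in\T_k^0$ have distance $e_k$ from $\Pp^\ast$ and let $y\in\Pp^\ast$ be the nearest point. For $t\in[0,e_k]$, the point of the segment $[y,x]$ at distance $t$ from $y$ has distance $t$ from $\Pp^\ast$. It lies in $\T_k^0$ and violates the constraints of $\Pp^\ast$ with $j>k$ by at most $Ct\rho^k$. For $t=\min\{e_k,\delta\rho^{-k}/C\}$, it thus belongs to $\T_\infty^\delta$.
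\end{proof}

If $\W$ is an ellipsoid and $w$ maximizes a row $v'\ne0$ on $\W$, then
\begin{equation}\label{eq:ellipsoid}
h_\W(v)-vw\asymp\|v\|\,\angle(v,v')^2\qquad\text{for all }v\neq0.
\end{equation}
Indeed, the left side is $\|v\|(1-\cos\angle(v,v'))$ for the unit ball, and an invertible linear map changes lengths and angles by bounded factors.

\subsection{A real dominant eigenvalue}

Let $Z$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus greater than $\mu$. The next lemma shows that a window of constraints of fixed length controls all modes in $Z$. This is why these modes do not slow down the convergence.

\begin{lem}\label{lem:cone}
Consider the real case and let $\V^s\ne\emptyset$. There are $J\in\N$ and $C>0$ with the following property. If $z\in Z$ and $b\ge0$ satisfy $vA^{2j}z\le b$ for all $v\in\V^s$ and $j\le J$, then $vA^{2j}z\le C\rho^{2j}b$ for all $v\in\V^s$ and $j\in\N$.
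\end{lem}

\begin{proof}
For $v\in\V^s$, we have
\begin{equation}\label{eq:direction}
\rho^{-2j}\,vA^{2j}\to|vu|\,s\ell\qquad\text{as }j\to\infty.
\end{equation}
Consider the closed convex cone
$$
\K:=\{z\in Z\,|\,s\ell z\ge0\text{ and }vA^{2j}z\le0\text{ for all }v\in\V^s,\ j\in\N\}.
$$
It is invariant under $A^2$, which is invertible on $Z$, and it lies in the kernel of $\ell$ by \eqref{eq:direction}. By observability, no $v\in\V^s$ annihilates an eigenvector of $A$ with nonzero eigenvalue. Since $A^2$ has distinct eigenvalues, it follows that $\K$ contains no line.

Suppose $\K\ne\{0\}$. Brouwer's fixed point theorem, applied to a compact base of $\K$, yields an eigenvector $z\in\K$ of $A^2$. Its eigenvalue is simple, so $Az=\beta z$ for a real $\beta$. We have $\beta\ne\lambda$ because $\ell z=0$, and $v(-z)>0$ for all $v\in\V^s$. Thus $\beta$ is coherent, which contradicts $|\beta|>\mu$. Hence $\K=\{0\}$.

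By compactness of the unit sphere, there are $J$ and $\eta>0$ such that every $z\in Z$ satisfies
$$
-s\ell z\ge\eta\|z\|\qquad\text{or}\qquad vA^{2j}z\ge\eta\|z\|\ \text{ for some }v\in\V^s,\ j\le J.
$$
By \eqref{eq:direction}, we can enlarge $J$ so that the first alternative implies $vA^{2j}z\le0$ for all $v\in\V^s$ and $j>J$. The claim then holds with $C\ge\rho^{-2J}$. The second alternative gives $\|z\|\le b/\eta$, and the claim follows from $\|A^{2j}\|\lesssim\rho^{2j}$.
\end{proof}

\begin{lem}\label{lem:real}
Consider the real case. For all sufficiently large $k$, all $\delta\in[0,1]$, and all $x\in\T_k^\delta$,
\begin{equation}\label{eq:violation}
cA^jx-h(cA^j)\lesssim\rho^{j-k}(\delta+\nu^k)\qquad\text{for all critical }c\text{ and }j>k.
\end{equation}
Moreover, $e_k\asymp(\nu/\rho)^k$ if $\nu>0$, and $e_k=0$ for large $k$ if $\nu=0$.
\end{lem}

\begin{proof}
The rows $cA^j$ with critical $c$ are exactly the rows $vA^{2j}$ with $v\in\V^{+1}\cup\V^{-1}$. Fix $s$ with $\V^s\ne\emptyset$ and let $w_i$ be the maximizer of $s\lambda^i\ell$ on $\W$. Then $w_{i+2}=w_i$, and $x^s:=\sum_{i\ge0}A^iw_i$ maximizes $s\ell$ on $\Rr$. For every row $v$, the slack $g(v):=h(v)-vx^s$ satisfies
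\begin{equation}\label{eq:slack}
g(vA^{2j})=\sum_{i\ge2j}\big(h_\W(vA^i)-vA^iw_i\big).
\end{equation}
The summands are nonnegative, so \eqref{eq:slack} is non-increasing in $j$.

Let $v\in\V^s$. By observability, the angle between $vA^i$ and $s\lambda^i\ell$ is $\asymp(\rho_2/\rho)^i$ for large $i$. If $\W$ is a polytope, $w_i$ therefore maximizes $vA^i$ for large $i$. If $\W$ is an ellipsoid, the $i$-th summand is $\asymp\kappa^i$ for large $i$ by \eqref{eq:ellipsoid}. Consequently,
\begin{equation}\label{eq:kappa}
g(vA^{2j})\asymp\kappa^{2j}\ \text{ for all }j\text{ if }\kappa>0,\qquad g(vA^{2j})=0\ \text{ for large }j\text{ if }\kappa=0.
\end{equation}

\emph{Upper bounds.} Take $J$ from Lem.~\ref{lem:cone} and let $i$ be the largest integer with $2i+2J+1\le k$. Let $z$ be the spectral projection of $A^{2i}(x-x^s)$ onto $Z$. The eigenvalues outside $Z$ have modulus at most $\mu$. With \eqref{eq:kappa}, we obtain
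$$
vA^{2i+2j}x-h(vA^{2i+2j})=vA^{2j}z+O(\nu^{2i+2j})\qquad\text{for }v\in\V^s,\ j\in\N,
$$
where the error term vanishes if $\nu=0$ and $k$ is large. For $j\le J$, the left side is at most $\delta$. Lemma~\ref{lem:cone} thus applies with $b\lesssim\delta+\nu^k$ and shows that the left side is $\lesssim\rho^{2j}(\delta+\nu^k)$ for all $j$. Since $k-2i$ is bounded and $s$ was arbitrary, \eqref{eq:violation} follows. For $\delta=0$, Lem.~\ref{lem:transfer}.(i) gives $e_k\lesssim(\nu/\rho)^k$ for large $k$.

\emph{Lower bound.} For $v\in\V^{-s}$, we have $\rho^{-2j}g(vA^{2j})\to|vu|\,(h(\ell)+h(-\ell))>0$. By monotonicity, $g(vA^{2j})\gtrsim\rho^{2j}$ for all $j$. In view of Lem.~\ref{lem:basic}.(i), there is a neighborhood of $x^s$ on which all constraints of $\Pp^\ast$ hold, except possibly those with rows $vA^{2j}$, $v\in\V^s$.

If $\nu=\mu>0$, choose $s$ and $z$ as in Def.~\ref{def:nu} for a coherent eigenvalue of modulus $\mu$. If $\nu=\kappa>\mu$, choose any $s$ with $\V^s\ne\emptyset$ and set $z:=0$. Consider
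$$
x:=x^s-t\,z+t'\,(\nu/\rho)^k\,s\,u
$$
with $t,t'>0$. For $v\in\V^s$ and $2j\le k$, we find
$$
vA^{2j}x-h(vA^{2j})\le-g(vA^{2j})-t\,\mu^{2j}\,vz+t'\,\nu^{2j}\,|vu|.
$$
Choose first $t$ and then $t'$ sufficiently small, independently of $k$. Then $x$ lies in the above neighborhood and the right side is nonpositive, where we use \eqref{eq:kappa} if $z=0$. Thus $x\in\T_k^0$. On the other hand, $s\ell x=h(s\ell)+t'(\nu/\rho)^k$, and $s\ell/\|\ell\|\in\Omega$ by \eqref{eq:direction}. Lemma~\ref{lem:basic}.(ii) yields $e_k\gtrsim(\nu/\rho)^k$.
\end{proof}

\subsection{A complex dominant pair}

Here the critical rows turn around a circle, and $e_k$ behaves like the error of a circumscribed polygon. The order $k^{-2}$ for smooth sets is familiar from that setting \cite{McClure1975}.

\begin{lem}\label{lem:complex}
In the complex case, $\limsup_{k\to\infty}e_k^{1/k}=1$. If \eqref{eq:dioph} holds, then $k^{-\omega\tau}\lesssim e_k\lesssim k^{-\omega/\tau}$ for $k\ge1$.
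\end{lem}

\begin{proof}
Let $\ell_\varphi:=\mathrm{Re}(e^{\mathrm{i}\varphi}\ell)$ and note that $\|\ell_\varphi\|\asymp1$ and $\ell_\varphi A=\rho\,\ell_{\varphi+\theta}$. For critical $c$ and $\varphi_c:=\arg(cu)$,
\begin{equation}\label{eq:rotation}
\rho^{-j}cA^j=2|cu|\,\ell_{\varphi_c+j\theta}+O\big((\rho_2/\rho)^j\big).
\end{equation}
Hence $\Omega$ is the great circle formed by the directions of all $\ell_\varphi$.

\emph{Upper bound.} Assume \eqref{eq:dioph} and let $N:=\lfloor k/2\rfloor$. By Dirichlet's theorem, $\theta/(2\pi)$ is within $1/(qN)$ of a reduced fraction with denominator $q\le N$. Then $q^{-\tau}\lesssim|\sin q\theta|\le2\pi/N$, so $q\gtrsim N^{1/\tau}$. Any $q$ consecutive multiples of $\theta$ are within $2\pi/N$ of the $q$ vertices of a regular $q$-gon. The angles $\varphi_c+j\theta$ with $k/2\le j\le k$ therefore leave gaps of length $\lesssim k^{-1/\tau}$.

For $x\in\T_k^0$, let
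$$
f(\varphi):=\ell_\varphi x-h(\ell_\varphi)=\ell_\varphi x-\sum_{i\ge0}\rho^i\,h_\W(\ell_{\varphi+i\theta}).
$$
At the above angles, $f\lesssim(\rho_2/\rho)^{k/2}$ by \eqref{eq:T} and \eqref{eq:rotation}. Uniformly in $x$, the function $f$ is Lipschitz continuous and, for ellipsoidal $\W$, has a bounded second derivative. Linear interpolation gives $f\lesssim k^{-\omega/\tau}$ everywhere. Now \eqref{eq:rotation} and Lem.~\ref{lem:transfer}.(i) yield $e_k\lesssim k^{-\omega/\tau}$.

\emph{Lower bounds.} Suppose $y$ maximizes some $\ell_\varphi$ on $\Rr$ and $h(cA^j)-cA^jy\ge t\rho^j$ for all critical $c$ and $j\le k$. By Lem.~\ref{lem:basic}.(i), $\T_k^0$ then contains a ball around $y$ of radius $\gtrsim\min\{t,1\}$. By Lem.~\ref{lem:basic}.(ii), $y$ lies on a supporting hyperplane of $\Pp^\ast$. Thus
\begin{equation}\label{eq:ball}
e_k\gtrsim\min\{t,1\}.
\end{equation}

Let $\W$ be an ellipsoid. There are $O(k)$ rows $cA^j$ with $c$ critical and $j\le k$, so some $\ell_\varphi$ makes an angle $\gtrsim1/k$ with all of them. Its maximizer on $\Rr$ has the form $y=w+Ay'$, where $y'\in\Rr$ and $w$ maximizes $\ell_\varphi$ on $\W$. By \eqref{eq:h} and \eqref{eq:ellipsoid},
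$$
h(cA^j)-cA^jy\ge h_\W(cA^j)-cA^jw\gtrsim\rho^jk^{-2}.
$$
Hence $e_k\gtrsim k^{-2}$, which proves both remaining claims for ellipsoids.

Let $\W$ be a polytope. By controllability, the polygon $\ell\,\W\subset\C$ is not a point. It thus has an edge, i.e., two vertices $w,w'$ of $\W$ maximize the same row $\ell_\psi$, and $a:=w-w'$ satisfies $\ell a\ne0$. For every $N\in\N$, the maximizers of $\ell_{\psi-N\theta}$ on $\Rr$ include a translate of the segment $A^N[w,w']$. Its midpoint $y$ satisfies $h(v)-vy\ge|vA^Na|/2$ for every row $v$. From \eqref{eq:ball}, we obtain
\begin{equation}\label{eq:edge}
e_k\gtrsim\rho^N\min\big\{\rho^{-j}|cA^ja|\ \big|\ c\text{ critical},\ N\le j\le N+k\big\},
\end{equation}
uniformly in $N$. By \eqref{eq:rotation}, $\rho^{-j}cA^ja$ equals $2|cu\,\ell a|\cos(j\theta+\varphi)$ with $\varphi\in\Phi$, up to an exponentially small error. Under \eqref{eq:dioph}, a fixed large $N$ therefore gives $e_k\gtrsim k^{-\tau}$.

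Without \eqref{eq:dioph}, call $j$ \emph{bad} if $|\cos(j\theta+\varphi)|\le j^{-2}$ for some $\varphi\in\Phi$. Fix an integer $M\ge2$ and suppose that $[N,MN)$ contains a bad index for every large $N$. With $M':=M^{|\Phi|+1}$, two bad indices in $[N,M'N)$ then share the same $\varphi$. Their difference $q<M'N$ satisfies $|\sin q\theta|\le2N^{-2}$. However, if $Q$ is the denominator of a continued fraction convergent of $\theta/\pi$, then $|\sin q\theta|\ge1/Q$ for $1\le q<Q$ (see \cite{Khinchin}). The choice $N=\lfloor Q/M'\rfloor$ gives a contradiction for large $Q$. So infinitely many intervals $[N,MN)$ contain no bad index. For these, \eqref{eq:edge} gives $e_{(M-1)N-1}\gtrsim\rho^N(MN)^{-2}$ once $N$ is large. Hence $\limsup e_k^{1/k}\ge\rho^{1/(M-1)}$. Since $M$ is arbitrary and $e_k$ is bounded, the claim follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
Since $\Delta(\alpha)=\widetilde\Delta(\delta)+O(\delta)$, it suffices to prove the estimates for $\widetilde\Delta$.

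Statement (i). Let $k:=\lceil\ln\delta/\ln\nu\rceil$. Lemma~\ref{lem:real} gives $e_k\asymp\delta\rho^{-k}\asymp\delta^\gamma$, so $\widetilde\Delta(\delta)\asymp\delta^\gamma$ by Lem.~\ref{lem:transfer}. As $\nu^k\le\delta$, \eqref{eq:violation} and Lem.~\ref{lem:basic}.(i) provide a constant $C$ such that all constraints \eqref{eq:T} with $j>k+C$ hold on $\T_k^\delta$. Thus $k^\ast:=k^\ast(\alpha)\le k+C$. Conversely, $\T_{k^\ast}^0\subseteq\T_{k^\ast}^\delta=\T_\infty^\delta$ implies
$$
\nu^{\gamma k^\ast}=(\nu/\rho)^{k^\ast}\lesssim e_{k^\ast}\le\widetilde\Delta(\delta)\lesssim\delta^\gamma,
$$
and hence $k^\ast\ge k-O(1)$.

Statement (ii). Fix a large $k$. Then $e_k=0$, and Lem.~\ref{lem:transfer} gives $\widetilde\Delta(\delta)\lesssim\delta$. The bound $k^\ast(\alpha)\le k+C$ follows from \eqref{eq:violation} as before.

Statement (iii). Lemma~\ref{lem:transfer} gives $e_k\lesssim\widetilde\Delta(\rho^k)$. A bound by a power of $\delta$ would thus make $e_k$ decay exponentially, contrary to Lem.~\ref{lem:complex}.

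Statement (iv). Combine Lems.~\ref{lem:transfer} and~\ref{lem:complex}, with $k=\lceil\ln\delta/\ln\rho\rceil$ for the lower bound and $k=\lceil\ln\delta/(2\ln\rho)\rceil$ for the upper bound.
\end{proof}

The argument in \cite[Thm.~6.(iv)]{SSC} bounds $k^\ast(\alpha)$ by $\ln\delta/\ln\rho+O(1)$. Since $\nu<\rho$, Thm.~\ref{thm:rate} shows that this bound never has the right leading constant in the real case. The theorem also limits what can be learned about $\Pp^\ast$ from an approximate CSF. For almost every $A$ in the complex case with polytopic $\W$, achieving $\Delta(\alpha)\le\epsilon$ requires a lower bound $\alpha$ that agrees with $\alpha^\ast$ to $\epsilon^{-1+o(1)}$ \emph{digits}.

\section{Coincidence of the minimal and maximal sets}\label{sec:limit}

We now ask when $\Pp^\ast=\Rr$. Equivalently, there is exactly one nonempty closed RPI set, which is impossible for $\alpha\ne\alpha^\ast$ by \cite[Thm.~6.(ii) and (vi)]{SSC}. We say that $(A,E,\D^\ast)$ \emph{admits coincidence} if $\Pp^\ast=\Rr$ for some polytopic C-set $\X$. Scaling $\X$ scales $\alpha^\ast$, $\Rr$, and $\Pp^\ast$ alike. We therefore normalize $\alpha^\ast=1$, so that $\W=E\D^\ast$ and $\Rr=\cl(\Rr_\infty^1)$ do not depend on $\X$.

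\begin{thm}\label{thm:limit}
Let $A$ be strictly stable and invertible, let $(A,E)$ be controllable, and let $\D^\ast$ be a polytopic C-set.
\begin{enumerate}
\item[(i)] The system admits coincidence if and only if there are $p\ge1$ and finitely many nonzero matrices $L_i$ with one or two rows such that
\begin{equation}\label{eq:projections}
\Rr=\{x\,|\,L_ix\in L_i\Rr\text{ for all }i\}\qquad\text{and}\qquad L_iA^p=B_iL_i,
\end{equation}
where each $B_i$ is a positive number or an irrational rotation. In this case, $A$ is diagonalizable over $\C$.
\item[(ii)] If $\D^\ast$ is a zonotope, the system admits coincidence if and only if, in suitable coordinates, some power $A^p$ is block diagonal and $\Rr$ is a corresponding Cartesian product in which every factor is of one of two types: a polytope whose block is a positive multiple of the identity, or a planar set whose block is an irrational rotation.
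\item[(iii)] If $m=1$, the system admits coincidence if and only if some power of $A$ is a multiple of the identity, or $n=2q$ and $\det(zI-A)=(z^q-\beta)(z^q-\bar\beta)$ for a $\beta\in\C$ with irrational $\arg(\beta)/\pi$.
\end{enumerate}
\end{thm}

The proof uses extreme normals (see \cite{Schneider} for background). Call a pair of rows $(v_1,v_2)$ \emph{additive} for a compact convex set $\K$ if $h_\K(v_1+v_2)=h_\K(v_1)+h_\K(v_2)$. A pair is additive for a Minkowski sum if and only if it is additive for every summand. A row $v\ne0$ is an \emph{extreme normal} of a C-set $\K$ if every additive pair with sum $v$ consists of nonnegative multiples of $v$. This means that $v/h_\K(v)$ is an extreme point of the polar set. Every boundary point of $\K$ maximizes some extreme normal. Moreover, by polarity, a closed set $\mathcal N$ of unit rows satisfies
\begin{equation}\label{eq:cutout}
\K=\{x\,|\,vx\le h_\K(v)\text{ for all }v\in\mathcal N\}
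\end{equation}
if and only if it contains all unit extreme normals of $\K$. In this case, we say that $\mathcal N$ \emph{cuts out} $\K$.

The constraints of $\Pp^\ast$ propagate forward under $A$, whereas the extreme normals of $\Rr$ propagate backward. This observation leads to a criterion for a given $\X$.

\begin{lem}\label{lem:omega}
Let Assum.~\ref{as:basic} be satisfied and let $A$ be invertible. Then $\Pp^\ast=\Rr$ if and only if $\Omega$ cuts out $\Rr$.
\end{lem}

\begin{proof}
Sufficiency follows from Lem.~\ref{lem:basic}.(ii). Assume $\Pp^\ast=\Rr$. By Lem.~\ref{lem:basic}.(i), the convex set defined by the critical constraints alone agrees with $\Rr$ in a neighborhood of $\Rr$, so it equals $\Rr$. Up to a positive factor, every extreme normal of $\Rr$ thus lies in $\Omega$ or is a row $cA^j$ with critical $c$.

Let $v$ be a unit extreme normal. If $(v_1,v_2)$ is additive for $\Rr$, then so is $(v_1A,v_2A)$ by \eqref{eq:h}. Hence $vA^{-k}$ is an extreme normal for every $k\in\N$. If the direction of one of these rows lies in $\Omega$, then $v\in\Omega$, because $A$ maps directions in $\Omega$ to directions in $\Omega$. Otherwise, for every $k$, the row $v$ is the direction of some $cA^{j+k}$. Again, $v\in\Omega$.
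\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:limit}]
Statement (i). Assume \eqref{eq:projections}. Define $\X$ by the inequalities $vx\le h(v)$, where $v$ ranges over the rows of all $\pm L_i$. Since $\Rr$ is bounded, the $L_i$ have no common kernel, and $\X$ is a C-set. Its CSF is $1$ and all its rows are critical. The second relation in \eqref{eq:projections} shows that $\Omega$ contains every unit row in the row space of each $L_i$. Thus $\Omega$ cuts out $\Rr$. We prove the converse in three steps.

\emph{Step 1: Reduction to a single modulus.} Assume that $\Omega$ cuts out $\Rr$. By the Jordan form, each critical row satisfies
$$
cA^k=k^{d}r^k\Big(\sum_i\zeta_i^k\,y_i+o(1)\Big)
$$
for some $d\in\N$ and $r>0$, where the $y_i$ are left eigenvectors with distinct eigenvalues $r\zeta_i$ and $|\zeta_i|=1$. So $\Omega$ lies in the span of the left eigenvectors. As $\Omega$ cuts out a bounded set, $A$ is diagonalizable.

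Choose coordinates in which $A$ is block diagonal with blocks $rU_r$, where the moduli $r$ are distinct and the $U_r$ are orthogonal. The elements of $\Omega$ arising from one critical row are supported on one block and form one orbit of the compact group $\cl\{U_r^k\,|\,k\in\N\}$. By \eqref{eq:cutout}, $\Rr$ is the product of its projections onto the blocks, and each factor is cut out by finitely many orbits. Each factor satisfies \eqref{eq:h} with the projection of $\W$.

We may thus treat the factors separately and pass to a common multiple $p$ at the end. From now on, $A=rU$ with orthogonal $U$, and $G:=\cl\{U^k\,|\,k\in\N\}$. The identity component $G_0$ of $G$ is a (possibly trivial) torus of finite index $p$, and the powers of $U^p$ are dense in it. The unit extreme normals of $\Rr$ lie in finitely many $G_0$-orbits.

\emph{Step 2: Averaging.} With the Haar measure on $G$, compare
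$$
h(v)=\sum_{k\ge0}r^kh_\W(vU^k)\qquad\text{and}\qquad\bar h(v):=\int_Gh_\W(vg)\,dg.
$$
By density and continuity, $\bar h(v)>0$ for $v\neq0$, so $\bar h$ is the support function of a $G$-invariant C-set $\bar\Rr$. For the same reason, a pair is additive for $\Rr$ if and only if it is additive for all $g\W$ with $g\in G$, and the same is true of $\bar\Rr$. Hence $\Rr$ and $\bar\Rr$ have the same extreme normals.

\emph{Step 3: A dimension count.} Let $vG_0$ be one of the finitely many orbits, let $\Ll$ be its span, and let $\Ll^\perp$ be the common kernel of the rows in $\Ll$. Let $a$ be a difference of vertices of $\W$. On each coset of $G_0$, the analytic function $g\mapsto vga$ either is nonzero almost everywhere or vanishes identically. In the latter case, $ga\in\Ll^\perp$ on this coset.

For almost every $g$ and every $y\in\Ll$, the row $yg$ is therefore constant on the face of $\W$ that maximizes $vg$. In other words, $t\mapsto h_\W((v+ty)g)$ is differentiable at $0$. By dominated convergence, so is $t\mapsto\bar h(v+ty)$. Thus every $y\in\Ll$ is constant on the face of $\bar\Rr$ that maximizes $v$. This face lies in $x_0+\Ll^\perp$ for some $x_0$ orthogonal to $\Ll^\perp$.

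Consequently, the points of $\partial\bar\Rr$ with a normal in $vG_0$ lie in the manifold $G_0x_0+\Ll^\perp$. Orbits of a torus acting orthogonally on a space of dimension $\dim\Ll$ have dimension at most $\lfloor\dim\Ll/2\rfloor$. If $\dim\Ll\ge3$, the manifold thus has dimension at most $n-2$. It follows that the boundary points with a normal in one of the orbits with $\dim\Ll\le2$ are dense in $\partial\bar\Rr$. They also form a closed set, so they exhaust $\partial\bar\Rr$. These orbits therefore cut out $\bar\Rr$ and, by Step~2, also $\Rr$.

If $\dim\Ll=1$, the connected group $G_0$ fixes $v$, and $vA^p=r^pv$. If $\dim\Ll=2$, then $G_0$ acts on $\Ll$ as the full rotation group, and $A^p$ acts on $\Ll$ as an irrational rotation. Taking bases of these spaces as the rows of the $L_i$ proves \eqref{eq:projections}.

Statement (ii). Sufficiency follows from (i), with the facet normals of the polytopes and the projections onto the planes as the $L_i$. For necessity, we continue with one factor $A=rU$. Let $\W$ be a translate of $\bigoplus_i[-b_i,b_i]$ with $b_i\ne0$, and let $\B$ be the union of the orbits $Gb_i$. This set spans $\R^n$. By Step~2, every additive pair for $\Rr$ satisfies $|v_1b|+|v_2b|=|(v_1+v_2)b|$ for all $b\in\B$. So a nonzero row that annihilates $n-1$ independent elements of $\B$ is an extreme normal.

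Let $a_1,\dots,a_n\in\B$ be a basis and $v_1,\dots,v_n$ the dual basis. By Step~3, the span $\Ll_i$ of $v_iG_0$ is a fixed line or a rotated plane. Two such spaces are equal or intersect trivially. Suppose $\Ll_i\ne\Ll_j$ and replace $a_j$ by $ga_j$, where $g\in G_0$ is close to the identity. The $i$-th dual vector becomes
$$
v_i-\frac{v_iga_j}{v_jga_j}\,v_j.
$$
It is an extreme normal close to $v_i$. The unit extreme normals lie in finitely many disjoint compact orbits, so this row belongs to $\Ll_i$. Since $v_j\notin\Ll_i$, we infer $v_iga_j=0$, and by analyticity this holds for all $g\in G_0$.

Hence $G_0a_j$ lies in the span of those $a_i$ with $\Ll_i=\Ll_j$, of which there are at most two. Since the basis was arbitrary, we have shown the following. If $b\in\B$ is not fixed by $G_0$, then $G_0b$ spans a plane $\Lambda$, and every basis from $\B$ that contains $b$ contains a second vector of $\Lambda$.

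In particular, $\B\setminus\Lambda$ does not span $\R^n$. Its span is $G_0$-invariant and cannot contain $\Lambda$, so it meets $\Lambda$ trivially. It follows that $\R^n$ is the direct sum of the distinct planes $\Lambda$ and the span $\Lambda_0$ of the fixed elements of $\B$. Every generator $A^kb_i$ of $\Rr$ lies in one of these spaces, so $\Rr$ is a product. On each plane, $A^p$ is an irrational rotation. On $\Lambda_0$, we have $A^p=r^pI$, so the generators have finitely many directions and this factor is a polytope.

Statement (iii). If a power of $A$ is a multiple of the identity, then $A^p=\eta I$ with $\eta\in(0,1)$ for some $p$, and $\Rr=(1-\eta)^{-1}\Rr_p^1$ is a polytope. If $A$ has the stated characteristic polynomial, the planes spanned by $A^kE$ and $A^{k+q}E$ for $0\le k<q$ form a direct sum by controllability. The matrix $A^q$ acts on each as an irrational rotation, and each $A^kE$ lies in one of them. In both cases, (ii) applies.

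Conversely, let $\Rr$ be a product as in (ii). Two rows supported on different factors are additive for $\Rr$ and hence for each segment $A^k\W$. So each vector $A^kE$ lies in a single factor. If $E$ lies in a factor of the first type, controllability shows that $A^p$ is a multiple of the identity. Otherwise, $E$ and $A^pE$ span a planar factor $\Lambda$, and $A^k\Lambda$ is the factor containing $A^kE$. Let $q\ge1$ be minimal with $A^q\Lambda=\Lambda$. Then $q$ divides $p$, and $n=2q$ by controllability. On each factor, $A^q$ is an irrational rotation with the same eigenvalues $\beta,\bar\beta$. Thus $(z^q-\beta)(z^q-\bar\beta)$ annihilates the cyclic matrix $A$ and is its characteristic polynomial.
\end{proof}

Lemma~\ref{lem:omega} also settles the nondegenerate case for a given $\X$. Under Assum.~\ref{as:generic}, $\Omega$ lies on a line in the real case and is a great circle in the complex case. For invertible $A$ and $n\ge2$, we then have $\Pp^\ast=\Rr$ if and only if $n=2$ and $A$ is an irrational rotation.

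\section{Examples}\label{sec:examples}

\begin{exmp}
Systems 5--7 in \cite[Tab.~1]{SSC} have a scalar disturbance and satisfy Assums.~\ref{as:basic} and~\ref{as:generic}. In each, the two bounds on $x_2$ are the critical constraints, so Rem.~\ref{rem:coherent} applies. System~5 is given by
$$
A=\begin{pmatrix}0.5&0\\1&0.1\end{pmatrix},\qquad E=\begin{pmatrix}1\\1\end{pmatrix},\qquad\|x\|_\infty\le1,\qquad\D^\ast=[-1,1],
$$
with $\alpha^\ast=0.3$. Here $\rho=0.5$ and $\nu=0.1$, so $\gamma=\log_{10}5\approx0.70$. Moreover, $k^\ast(\alpha)=\log_{10}(1/\delta)+O(1)$, compared with the earlier bound $\log_2(1/\delta)+O(1)$.

System~6 has eigenvalues close to $0.9$ and $0.8$, which gives $\gamma\approx0.53$. System~7 has eigenvalues close to $-0.951$ and $0.892$. Their signs differ, so $\nu=0$ and $\Delta(\alpha)\lesssim\delta$. If one of the two bounds on $x_2$ is relaxed by any amount, the CSF is unchanged, but the second eigenvalue becomes coherent and $\gamma\approx0.56$.
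\end{exmp}

\begin{exmp}
Let $A=\mathrm{diag}(0.9,-0.8,0.1)$ and let $\X$ be defined by $|x_1+x_2+x_3|\le1$ and $\|x\|_\infty\le100$. For $E=(1\ 1\ 1)^T$ and $\D^\ast=[-1,1]$, the critical rows are $\pm(1\ 1\ 1)$. We obtain $\nu=0.1$ and $\gamma\approx0.95$, so the exponent is set by the slowest and the fastest mode. For $E=I_3$ and the Euclidean unit ball $\D^\ast$, the critical rows are the same, but $\nu=0.64/0.9$ and $\gamma\approx0.69$.
\end{exmp}

The last example shows that Thm.~\ref{thm:limit}.(ii) does not extend to all polytopes. It uses the classical description of the Fermat point, which minimizes the sum of the distances to three given points, and its dual optimality condition (see, e.g., \cite{Martini2002}).

\begin{exmp}
Identify $\R^4$ with $\{x\in\C^3\,|\,x_1+x_2+x_3=0\}$. Let $A$ be multiplication by $\lambda\in\C$, where $0<|\lambda|<1$ and $\arg(\lambda)/\pi$ is irrational. Let $\Hh$ be the hexagon spanned by the sixth roots of unity, $E=I_4$, and $\D^\ast=\{x\,|\,x_1,x_2,x_3\in\Hh\}$. With $\K:=\bigoplus_{k\ge0}\lambda^k\Hh$, we claim that
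\begin{equation}\label{eq:fermat}
\Rr=\{x\,|\,x_1,x_2,x_3\in\K\}.
\end{equation}
The inclusion ``$\subseteq$'' is clear. Every functional has the form $x\mapsto\mathrm{Re}\sum_j\bar y_jx_j$, and it is unchanged if the same number is subtracted from all $y_j$. We may thus assume that the origin is the Fermat point of $y_1,y_2,y_3$. We choose maximizers $w_j$ of $w\mapsto\mathrm{Re}(\bar y_jw)$ on $\Hh$ with $w_1+w_2+w_3=0$. Up to relabeling, there are three cases.
\begin{enumerate}
\item[(a)] All $y_j$ are nonzero and enclose angles of $120^\circ$. Take three vertices at angles of $120^\circ$.
\item[(b)] Only $y_3$ vanishes, and $y_1,y_2$ enclose an angle of at least $120^\circ$. Take vertices $w_1,w_2$ at an angle of $120^\circ$ or $180^\circ$, and $w_3=-w_1-w_2\in\Hh$.
\item[(c)] We have $y_2=y_3=0$. Take any maximizer $w_1$, $w_2=-w_1$, and $w_3=0$.
\end{enumerate}
Hence $h_{\D^\ast}(y)=\sum_jh_\Hh(y_j)$. The three cases are preserved under multiplication of $y$ by $\bar\lambda^k$, so \eqref{eq:h} gives $h(y)=\sum_jh_\K(y_j)$. This sum bounds the support function of the right side of \eqref{eq:fermat}, which proves the claim.

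By Thm.~\ref{thm:limit}.(i) with $L_jx=x_j$, the system admits coincidence. If $\Rr$ were a product as in Thm.~\ref{thm:limit}.(ii), it would have two planar factors, and so would its summand $\D^\ast$. By symmetry, however, $\D^\ast$ has facet normals in each of the three invariant planes belonging to $L_1$, $L_2$, and $L_3$. Since these normals cannot be covered by two invariant planes, $\Rr$ is not such a product.
\end{exmp}

\section{Conclusion}\label{sec:conclusion}

We described the maximal RPI set just below the CSF for controllable systems with polytopic state constraints. Under generic assumptions, a real dominant eigenvalue leads to a Lipschitz bound or to an explicit power law. A complex dominant pair rules out every power law and almost always leads to a logarithmic rate. For invertible system matrices and polytopic disturbance sets, the maximal set can reach the closure of the minimal one only if the latter is determined by finitely many projections of dimension at most two. The rates in the degenerate cases excluded by Assum.~\ref{as:generic}, uncontrollable systems such as \cite[Exmp.~2]{SSC}, and coincidence for singular matrices are not treated here.

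\appendix
\section{Supplementary proofs}

\begin{proof}[Proof of Lem.~\ref{lem:basic}]
The left side of \eqref{eq:T} is nonpositive on $\Rr$ and Lipschitz continuous in $x$, uniformly in $j$. It tends to zero uniformly on $2\X$ as $j\to\infty$. For noncritical $c$, the right side is at least $1-h(c)>0$. This proves (i). For (ii), divide $cA^jx\le h(cA^j)$ by $\|cA^j\|$ and pass to the limit.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:generic}]
We discard the matrices for which $A$ is singular, $A^2$ has a repeated eigenvalue, or $(A,c)$ is unobservable for some $c\in\Cc$. If $E\D^\ast$ is a polytope, we also discard those for which $(A,a)$ is uncontrollable for a difference $a$ of two distinct vertices. The discarded matrices form finitely many proper algebraic sets. For all others, $(A,E)$ is controllable and no left eigenvector annihilates such an $a$. This gives Assum.~\ref{as:basic} and parts (a) and (c) of Assum.~\ref{as:generic}.

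Near a matrix with distinct eigenvalues, the eigenvalues and eigenspaces are smooth local coordinates. By Fubini's theorem, we may fix the eigenspaces and vary the eigenvalues. For almost every choice, only conjugate eigenvalues have equal moduli. The projector $u\ell$ belonging to each eigenspace is now fixed, so all possible elements of $\Phi$ lie in one fixed finite set. For $\tau>1$, the angles $\theta\in(0,\pi)$ that violate the inequality in \eqref{eq:dioph} at the index $j$ have measure $O(j^{-\tau})$. By the Borel--Cantelli lemma, almost every $\theta$ satisfies \eqref{eq:dioph} for every rational $\tau>1$. For these angles, $\theta/\pi$ is irrational, and Thm.~\ref{thm:rate}.(iv) with $\tau\downarrow1$ gives the stated rate.
\end{proof}

\end{document}
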